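# On the cost of observing Rényi's entropy outside a small exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jizba and Arimitsu defended Rényi's entropy against Lesche's instability by discarding a set of distributions of small Bhattacharyya measure. We determine how small the discarded set can be made. For each fixed positive order $\alpha\ne1$ we find, up to an additive constant depending on $\alpha$, the least error with which $N$ independent measurements give the entropy of an $n$-state system outside a set of measure $e^{-\rho}$. For $\alpha>1$ and $\rho=O(n^{1/\alpha})$, bounded error needs no measurement. For $n^{1/\alpha}\ll\rho\le n$ it costs of order $n(\rho/n)^{1/(\alpha-1)}/\ln(\rho^\alpha/n)$ measurements at non-integer orders, and $n^{1-1/\alpha}$ at integer orders. For $\alpha<1$ and $\rho\gg n$ it costs of order $\min\{ne^{2\rho/n},n^{1/\alpha}\}/\ln n$. For Shannon's entropy we find the error up to $o(\ln n)$ when $\rho$ is proportional to $n$ and $N=\lfloor n^s\rfloor$, $0\le s\le1$.

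## I. Introduction

An entropy is of use in physics only if experiments can say something about its value. Lesche [1] showed that Rényi's entropy of order $\alpha\neq1$ can change by a fixed fraction of its maximum under an arbitrarily small change of the distribution, once the number $n$ of microstates is large. This has been used to reject it as an observable [2].

Jizba and Arimitsu [3] answered that the offending distributions are rare. Using concentration of measure, they argued that stability holds outside a set of Bhattacharyya measure $\exp(-cn^r)$, for any $r<1/\alpha$, when $\alpha>1$, and $\exp(-cn)$ when $\alpha<1$. On the remaining set the entropy is almost constant, so it is known before any experiment. The same feature of Dirichlet priors was noted in [4]. Tail estimates for norms on the sphere [5] limit what such an argument can give. A smaller exceptional set has to be paid for with measurements.

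The cost is known when no exception is allowed. Acharya, Orlitsky, Suresh and Tyagi [6] proved that a small fixed error takes of order $n^{1-1/\alpha}$ samples at integer $\alpha\ge2$. At non-integer orders it takes of order $n^{\max\{1,1/\alpha\}}/\ln n$. The upper bound is in [6], and matching lower bounds are due to Wang [7] and, for $\alpha>1$, to Adibi and Krysta [8]. These results do not say how large a set of distributions is responsible for the cost.

Here we find the trade-off between the error, the number of measurements and the measure $e^{-\rho}$ of the exceptional set. The order $\alpha\ne1$ is fixed, and the error is determined up to an additive constant. In particular, the number of measurements needed for bounded error has the following order.

| Order | None needed if | Otherwise |
|---|---|---|
| $0<\alpha<1$ | $\rho=O(n)$ | $\min\{ne^{2\rho/n},n^{1/\alpha}\}/\ln n$ |
| non-integer $\alpha>1$, with $\rho\le n$ | $\rho=O(n^{1/\alpha})$ | $n(\rho/n)^{1/(\alpha-1)}/\ln(e+\rho^\alpha/n)$ |
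| integer $\alpha\ge2$ | $\rho=O(n^{1/\alpha})$ | $n^{1-1/\alpha}$ |

To our knowledge, the dependence on $\rho$ has not been determined before.

Several of our tools are borrowed. Allowing failure on a set of prescribed measure is the probabilistic setting of information-based complexity [9]. Approximation at small probabilities and moment matching come from [10–12]. Interpolation weights on a few small nodes followed by the squares $1,4,9,\dots$ are used in [7]. Ensembles with an unmatched moment appear in [8]. What is added here is that the hard ensembles must escape *every* set of measure $e^{-\rho}$, and that the estimator must extract all it can from the exclusion of one such set.

Section II defines the problem and relates it to [3]. Section III prepares an estimator and a family of hard ensembles. Section IV states and proves the results for $\alpha>1$ and $\alpha<1$. Section V treats Shannon's entropy for comparison.

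## II. A quantitative criterion of observability

Let $P=(p_1,\dots,p_n)$ be a distribution, $n\ge2$. Put $\mathcal I_\alpha(P)=(1-\alpha)^{-1}\ln\sum_ip_i^\alpha$, and let $\mathcal I_1$ be Shannon's entropy. Positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $\alpha$.

The Bhattacharyya measure $\mu_B$ is the image of the uniform probability measure on the unit sphere under $p_i=\xi_i^2$. Equivalently, $p_i=g_i/\sum_jg_j$, where the $g_i$ are independent copies of the square $Z^2$ of a standard Gaussian. Their density is $\gamma(g)=e^{-g/2}/\sqrt{2\pi g}$.

Lévy's lemma [13] states that if a subset of the sphere has measure at least $1/2$, then the points at distance more than $x$ from it have measure at most $2e^{-cnx^2}$.

An estimator $\hat{\mathcal I}$ is a possibly randomized function of $N$ independent outcomes drawn from $P$. It may include any coarse graining. For $\rho\ge1$, let $\Delta_\alpha(n,N,\rho)$ be the infimum of all $\Delta$ for which some estimator satisfies

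$$
\mu_B\Big\{P:\ \Pr\nolimits_P\big(|\hat{\mathcal I}-\mathcal I_\alpha(P)|>\Delta\big)>\tfrac13\Big\}\le e^{-\rho}. \tag{1}
$$

This error is nonincreasing in $N$ and nondecreasing in $\rho$.

Lesche's condition holds on sets $\mathcal D_n$ if for each $\varepsilon>0$ there is a $\delta>0$, independent of $n$, such that

$$
P,P'\in\mathcal D_n,\quad\|P-P'\|_1\le\delta\quad\Longrightarrow\quad|\mathcal I_\alpha(P)-\mathcal I_\alpha(P')|\le\varepsilon\ln n. \tag{2}
$$

The proposal of [3] is to require (2) only outside small sets. For $\rho_n=o(n)$ this amounts to the case $N=0$ of (1).

Indeed, if $\Delta_\alpha(n,0,\rho_n)=o(\ln n)$, then (2) holds outside measure $e^{-\rho_n}$, small $n$ being covered by uniform continuity. Conversely, suppose that (2) holds outside measure $e^{-\rho_n}$, with $2\le\rho_n=o(n)$. By the law of large numbers, $\mathcal D_n\cap\{\mathcal I_\alpha\ge\ln n-C\}$ has measure at least $1/2$. By Lévy's lemma and $\|P-P'\|_1\le2\|\xi-\xi'\|_2$, all distributions outside measure $e^{-\rho_n}$ lie within $o(1)$ of this set. Hence $\Delta_\alpha(n,0,\rho_n-1)=o(\ln n)$.

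## III. Rényi entropies and finite samples

### A. The relevant scales

Write $t_i=np_i$ and $S_q=\sum_it_i^q$. For $\alpha\ne1$,

$$
\mathcal I_\alpha=\ln n+\frac{\ln(S_\alpha/n)}{1-\alpha}. \tag{3}
$$

Write $\alpha=k+\theta$, with $k$ an integer and $0<\theta\le1$. Set

$$
d=\max\{e^{-2\rho/n},n^{1-1/\alpha}\},\quad F=nd^\alpha\qquad(\alpha<1),
$$

and $F=n$ for $\alpha>1$. We shall see that $S_\alpha\gtrsim F$ outside measure $e^{-\rho}$. For $N\ge1$ define

$$
h=\frac nN,\qquad L=\ln\Big(e+\frac F{h^\alpha}\Big),\qquad m=\frac hL. \tag{4}
$$

A state with $t_i=h$ is observed once on average, and $m$ will be the effective resolution of the experiment. If $h^\alpha>F$, then $L<2$. Thus always $h^\alpha\lesssim F+m^\alpha$.

### B. What the counts reveal

A Poisson variable of mean $N/20$ exceeds $N$ with probability at most $1/20$. At this cost in probability, the observer has independent Poisson counts $N_i$ with means $\lambda_i=t_i/(20h)$.

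Our upper bounds share one scheme. We choose a set $\mathcal G$ of measure at least $1-e^{-\rho}$. For each $P\in\mathcal G$ we declare certain count vectors *compatible* with $P$, of total probability at least $4/5$. The observer reports the midpoint of the range of entropies of all compatible $P\in\mathcal G$. If that range always has length at most $\Gamma$, then $\Delta_\alpha\le\Gamma/2$.

For $\alpha\ne1$ put

$$
G=\sum_i\varphi(t_i),\qquad\varphi(t)=\min\{t^\alpha,\ t^{k+1}m^{\theta-1}\}.
$$

We claim that there is a statistic $T$ such that, for every $P$, with probability at least $9/10$,

$$
cG-C(F+m^\alpha)\le T\le CG+C(F+m^\alpha). \tag{5}
$$

Let $X$ be Poisson with mean $\lambda$, and let $f_0(j)=j^\alpha\mathbf 1_{j>k}$. Then $\mathbb Ef_0(X)\asymp\min\{\lambda^\alpha,\lambda^{k+1}\}$. For $\lambda\le1$ the variance is $O(\lambda^{k+1})$. For $\lambda>1$ it is $O(\lambda^{2\alpha-1})$, by the Poisson Poincaré inequality [14]

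$$
\operatorname{Var}f(X)\le\lambda\,\mathbb E\big(f(X+1)-f(X)\big)^2. \tag{6}
$$

If $\theta=1$, put $f_1=0$. Otherwise let $\tau=L/18$ and expand

$$
\int_0^\tau\frac{\sin^2\sqrt{v\lambda}}{v\lambda}\,v^{-\theta}\,dv=\sum_{j\ge0}c_j\lambda^j,\qquad|c_j|\lesssim\frac{\tau^{1-\theta}(4\tau)^j}{(2j)!}.
$$

Put $f_1(k+1+j)=(k+1+j)!\,c_j$, and $f_1=0$ on $\{0,\dots,k\}$. Since $(2j)!\ge j!^2$,

$$
|f_1(k+1+j)|\lesssim\tau^{1-\theta}(8\tau)^j/j!\lesssim e^{L/2}.
$$

Hence $\operatorname{Var}f_1(X)\lesssim e^L\min\{1,\lambda^{k+1}\}$. Summing the Poisson series gives

$$
\mathbb Ef_1(X)=e^{-\lambda}\lambda^\alpha\int_0^{\tau\lambda}\frac{\sin^2\sqrt v}{v^{1+\theta}}\,dv\asymp e^{-\lambda}\min\{\lambda^\alpha,\lambda^{k+1}L^{1-\theta}\}.
$$

The sum $Y=\sum_i(f_0+f_1)(N_i)$ therefore has mean $B\asymp G/h^\alpha$, and

$$
\operatorname{Var}Y\lesssim e^LB+B^{\max\{1,\,2-1/\alpha\}}.
$$

Young's inequality gives $4\sqrt{\operatorname{Var}Y}\le B/2+Ce^L$. As $h^\alpha e^L\lesssim F+m^\alpha$, Chebyshev's inequality proves (5) for $T=h^\alpha Y$.

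### C. What the counts conceal

An *ensemble* is a law of positive weights $g_1,\dots,g_n$. It defines the random distribution $P=g/\sum_ig_i$. Given $g$, draw independent Poisson counts with means $\kappa g_i/h$, where $\kappa=400$.

Suppose that two ensembles $\Pi_\pm$ have the following properties.

1. Their laws of counts are within $1/10$ in total variation.
2. There are sets $H_\pm\subset\mathbb R$ at distance at least $\Gamma$ such that, for any $\mathcal E$ with $\mu_B(\mathcal E)\le e^{-\rho}$,
$$
\Pi_\pm\Big(\sum_ig_i\ge n/4,\ \ P\notin\mathcal E,\ \ \mathcal I_\alpha(P)\in H_\pm\Big)\ge\frac9{10}.
$$

Then

$$
\Delta_\alpha(n,N,\rho)\ge\Gamma/2. \tag{7}
$$

To see this, note that when $\sum g_i\ge n/4$ the total count is at least $N$ with probability at least $0.99$. Listing the outcomes in random order then supplies $N$ independent draws from $P$. An estimator satisfying (1) falls within $\Delta$ of $H_\pm$ with probability at least $0.9\cdot0.99\cdot\frac23>0.59$ under $\Pi_\pm$. For $\Delta<\Gamma/2$ the two events are disjoint, which contradicts property 1.

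Call a weight *of type* $x$ if it is uniform on $[x,2x]$. Its density relative to $\gamma$ is at most

$$
4x^{-1/2}e^{g/2}\le4x^{-1/2}e^x. \tag{8}
$$

Let $\pi(x)\in\ell^1$ be the law of its count. Differentiating a Poisson law in its mean takes a first difference, so $\|\pi^{(D)}(x)\|_1\le(4\kappa/h)^D$ for $x\ge0$.

The frequencies of the types will come from a signed measure. For an integer $J\ge1$ put

$$
M=\frac h{32\kappa J},\qquad\mathcal X=\{2M\}\cup\{Mj^2:1\le j\le J\},\qquad R(x)=\prod_{y\in\mathcal X}\Big(1-\frac xy\Big).
$$

Take $W>0$ and $0<b\le M/2$. Take also $a_0,\dots,a_k\in[0,b/2]$, either distinct and positive or all zero. Define

$$
\Omega(x)=(x-b)R(x)\prod_{i=0}^k(x-a_i),\qquad\sigma=W\sum_{x>0,\ \Omega(x)=0}\frac{\delta_x}{\Omega'(x)}. \tag{9}
$$

We have $R\asymp1$ on $[0,M/2]$, and $|R'|\gtrsim1/M$ on $\mathcal X$. At $2M$ the latter holds because $\prod_j|1-2/j^2|$ converges to a positive number. At $Mj^2$ it follows from

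$$
M|R'(Mj^2)|=\frac{|1-j^2/2|}{2j^2}\cdot\frac{(J-j)!\,(J+j)!}{J!^2}.
$$

Consequently $\sigma\{b\}$ is positive, and

$$
\sigma\{b\}\asymp\frac W{b^{k+1}},\qquad\sum_{x\in\mathcal X}|\sigma\{x\}|\,x^q\lesssim WM^{q-k-1}\quad(0\le q\le k+1). \tag{10}
$$

If $a_i=(i+1)\beta$ with $\beta>0$, then also

$$
|\sigma\{a_i\}|\lesssim W/(\beta^kb). \tag{11}
$$

For distinct $a_i$, the integral $\int f\,d\sigma$ is $\pm2WM^{J+1}J!^2$ times the divided difference of $f$ at the zeros of $\Omega$. This difference has order $D=k+J+2$. In particular $\sigma$ has total mass zero. By the Hermite–Genocchi formula [15], a divided difference is an average of $f^{(D)}/D!$. Therefore

$$
\Big\|\int\pi\,d\sigma\Big\|_1\le\frac{2W}{M^{k+1}}\,\frac{J!^2}{D!}\,(8J)^{-D}\le\frac{2W}{M^{k+1}}\,8^{-J}. \tag{12}
$$

If all $a_i$ vanish, (12) holds with $\pi-\pi_{[k]}$ in place of $\pi$, where $\pi_{[k]}$ is the Taylor polynomial of degree $k$ at zero. This function has the same $D$th derivative, and the repeated node contributes nothing to its divided difference.

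For $\alpha\ne1$ we always take $J=\lceil L\rceil$, so that $M\asymp m$ and $M\le m$. Since $F/m^\alpha\le e^LL^\alpha$,

$$
W\lesssim\varepsilon(F+m^\alpha)m^{1-\theta}\quad\Longrightarrow\quad\text{the bound (12) is }O(\varepsilon). \tag{13}
$$

## IV. Limits of observability: Rényi entropies

### A. $\alpha>1$ case

With $h,m$ as in (4), define

$$
\beta=\Big(\frac n\rho\Big)^{1/(\alpha-1)},\qquad U=n\beta^{-\theta}+\sqrt{nh^k}+h^k,\qquad V=(n+m^\alpha)m^{1-\theta}.
$$

Roughly, $\rho$, $U$ and $V$ bound the first, $k$th and $(k+1)$st power sums of an excess weight that goes unnoticed.

**Theorem 1.** *Fix $\alpha>1$. For $1\le N\le n$ and $1\le\rho\le n$,*

$$
\Delta_\alpha(n,N,\rho)=\frac{\ln(1+A/n)}{2(\alpha-1)}+O(1),\qquad A=\min\Big\{\rho^\alpha,\ \rho^{\frac{1-\theta}k}V^{\frac{\alpha-1}k},\ U^{1-\theta}V^\theta\Big\}. \tag{14}
$$

*For $N>n$ or $\rho>n$, the formula holds with that parameter replaced by $n$. For $N=0$ it holds with $A=\min\{\rho,n\}^\alpha$.*

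Let $A'$ be the minimum of the last two entries in (14). Since $V\ge m^{k+1}$ and $U\ge m^k$,

$$
A\ge\min\{\rho,m\}^\alpha. \tag{15}
$$

#### 1. Upper bound

Call a point $y$ of the sphere of radius $\sqrt n$ *typical* if

$$
\sum_iy_i^{4k+4}\le Cn,\qquad\Big|\sum_iy_i^{2k}-n\,\mathbb EZ^{2k}\Big|\le C\sqrt n.
$$

Represent $y$ by a normalized Gaussian vector. Chebyshev's inequality then shows that typical points have measure at least $1/2$.

Let $\mathcal G$ consist of all $P$ with $t_i=(y_i+z_i)^2$, where $y$ is typical and $\|z\|_2^2\le C\rho$. Lévy's lemma gives $\mu_B(\mathcal G)\ge1-e^{-\rho}$. Fix one representation of each $P\in\mathcal G$, and put $\eta_i=z_i^2$ and $E_q=\sum_i\eta_i^q$. Then

$$
S_\alpha\asymp n+E_\alpha,\qquad E_1\lesssim\rho,\qquad E_\alpha\lesssim\rho^\alpha,\qquad\sum_i\varphi(\eta_i)\lesssim n+G. \tag{16}
$$

When $k\ge2$ we use a second statistic,

$$
T'=(20h)^k\sum_iN_i(N_i-1)\cdots(N_i-k+1)-n\,\mathbb EZ^{2k}.
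$$

Its mean is $S_k-n\mathbb EZ^{2k}$. For real $y,z$,

$$
|(y+z)^{2k}-y^{2k}-z^{2k}|\le\tfrac12z^{2k}+C|y|^{2k-1}|z|.
$$

By Cauchy–Schwarz, the mean of $T'$ thus differs from $E_k$ by at most $E_k/2+C\sqrt{n\rho}$. Here $\sqrt{n\rho}\le n\beta^{-\theta}$, because $\theta\le(\alpha-1)/2$. Moreover,

$$
\operatorname{Var}T'\lesssim h^kS_k+hS_{2k-1}\lesssim h^k(n+E_k)+hE_k^{2-1/k}.
$$

By the inequalities of Young and Chebyshev, with probability at least $9/10$,

$$
E_k/4-CU\le T'\le2E_k+CU. \tag{17}
$$

Compatibility means (5), together with (17) if $k\ge2$. Let $P,P'\in\mathcal G$ be compatible with the same counts, and put $\Lambda=S_\alpha(P')/n\ge1$. Hölder's inequality gives

$$
E_k(P')\le E_1(P')^{\frac\theta{\alpha-1}}E_\alpha(P')^{\frac{k-1}{\alpha-1}}\lesssim\Lambda n\beta^{-\theta}.
$$

So $E_k(P)\lesssim\Lambda U$ by (17). For $k=1$ this bound is immediate, since $\rho=n\beta^{-\theta}$.

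By (5) and (16), $P$ also satisfies $\sum_i\varphi(\eta_i)\lesssim\Lambda(n+m^\alpha)$. The entries $\eta_i>m$ therefore contribute $O(\Lambda(n+m^\alpha))$ to $E_\alpha(P)$. The remaining entries have first, $k$th and $(k+1)$st power sums $O(\rho)$, $O(\Lambda U)$ and $O(\Lambda V)$. Hölder's inequality, applied to the last of these sums and either of the others, bounds their contribution by $O(\Lambda A')$. With (15) and (16) we obtain

$$
\frac{S_\alpha(P)}{S_\alpha(P')}\lesssim1+\frac{\min\{\rho^\alpha,m^\alpha+A'\}}n\lesssim1+\frac An.
$$

By (3), this is the upper bound in (14).

#### 2. Lower bound

We choose a small $\varepsilon$, then a large $K$, then a large $C_0$, all depending only on $\alpha$. Implied constants below do not depend on these choices. We may assume $A\ge C_0n$, since otherwise the claim is trivial. As $A\le\rho^\alpha\le n^\alpha$, both $n$ and $\rho$ are then large.

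Each weight will either have a type $x\ge1$ or be a *background* weight with density $\gamma$. Given the types, the weights are independent.

Suppose that the types sum to at most $\rho/6$. By (8), the conditional density relative to $\gamma^{\otimes n}$ is at most $e^{\rho/2}$. Any exceptional set then has conditional probability at most $e^{-\rho/2}$. Also $n/4\le\sum g_i\le2n$ with probability close to one, in which case $S_\alpha\asymp\sum g_i^\alpha$. The background contributes $O(n)$ to this sum with probability at least $0.99$.

By (7), it suffices to find two such ensembles with close laws of counts, for which $\sum g_i^\alpha$ is $O(n)$ under $\Pi_-$ and at least a constant multiple of $A$ under $\Pi_+$. Put

$$
b=\max\{(V/\rho)^{1/k},\,V/U\},\qquad\text{so that}\qquad A'=Vb^{\theta-1}.
$$

*A single peak.* Suppose that $\theta=1$ or $b>m/K$. Then $A\le K(n+m^\alpha)$. Taking $C_0\ge2K$ gives $m^\alpha\ge n$ and $A\le2K\min\{\rho,m\}^\alpha$.

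Let $\Pi_-$ be pure background. In $\Pi_+$ give the first weight the type $x=\varepsilon\min\{\rho,m\}\ge1$. In both ensembles the first count vanishes with probability $1-O(\varepsilon)$, and the other counts have the same law. Since $x^\alpha\ge\varepsilon^\alpha A/(2K)$, this case is settled.

*Many small peaks.* From now on $\theta<1$ and $b\le m/K$. From $b^k\ge V/\rho\ge m^{1-\theta}\beta^{\alpha-1}$ we get

$$
(b/\beta)^{\alpha-1}\ge(m/b)^{1-\theta}\ge K^{1-\theta}.
$$

Hence $2(k+1)\beta\le b\le M/2$. Take (9) with $W=\varepsilon V$, so that (13) applies. The nodes $a_i$ are chosen below. Let $\sigma^\pm$ be the positive and negative parts of $\sigma$. Under $\Pi_\pm$, each weight independently has type $x$ with probability $\sigma^\pm\{x\}/n$, and is background otherwise. We shall see that the expected sum of the types is $O(\varepsilon\rho)$. In particular, these probabilities add up to at most $1/2$, and the types sum to at most $\rho/6$ with probability $1-O(\varepsilon)$.

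The types in $\{b\}\cup\mathcal X$ have expected sum $O(\varepsilon V/b^k)=O(\varepsilon\rho)$, by (10). Type $b$ occurs only under $\Pi_+$, with expected number

$$
w\asymp\varepsilon V/b^{k+1}\ge\varepsilon K^{k+1}.
$$

This is large. So with probability at least $0.99$ we have $\sum g_i^\alpha\ge wb^\alpha/2\gtrsim\varepsilon A$ under $\Pi_+$.

If $m^\alpha\le n$, the types in $\mathcal X$ contribute $O(\varepsilon n)$ to $\mathbb E\sum g_i^\alpha$. If $m^\alpha>n$, their expected number is $O(\varepsilon)$, so they are absent with probability $1-O(\varepsilon)$.

It remains to hide the low moments of the peaks. There are two cases.

*(i) Compensation, when $n\beta^{-\theta}\ge U/3$.* Take $a_i=(i+1)\beta$. By (11), the expected number of weights of these types is

$$
O\big(\varepsilon V/(\beta^kb)\big)=O(\varepsilon U\beta^{-k})=O(\varepsilon n\beta^{-\alpha}).
$$

They add $O(\varepsilon n)$ to $\mathbb E\sum g_i^\alpha$, and $O(\varepsilon n\beta^{1-\alpha})=O(\varepsilon\rho)$ to the expected sum of the types. The two laws of a single count differ by $n^{-1}\int\pi\,d\sigma$. By (13), the laws of all counts are within $O(\varepsilon)$.

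*(ii) Noise, when $n\beta^{-\theta}<U/3$.* Take all $a_i=0$, so that no further types occur. We show that the fluctuations of the background cover the unmatched moments.

First, $h^k\le n$. Otherwise $m\ge h/2$ and $U\le3h^k$, which gives $b\ge V/U\gtrsim m$, contrary to $b\le m/K$.

It follows that $U\le3\sqrt{nh^k}$ and $n\beta^{-\theta}<\sqrt{nh^k}$. Since $\beta\le h$, we get $n<h^{k+2\theta}$ and $L\lesssim\ln h$. Using $V\ge\sqrt{nm^\alpha}\,m^{1-\theta}$ and $\theta<1$, we find

$$
b\ge\frac VU\ge\frac{h^{1-\theta/2}}{3L^{1+(k-\theta)/2}}\gtrsim\sqrt h.
$$

Also $wb^k\lesssim\varepsilon U\lesssim\varepsilon\sqrt{nh^k}$. Together with (10), these estimates give

$$
\int x^j\,d|\sigma|\lesssim wb^j\lesssim\varepsilon\sqrt{nh^j}\qquad(0\le j\le k). \tag{18}
$$

Let $q$ be the law of a background count, and $q^\pm$ the laws of one count under $\Pi_\pm$. Then $n(q^+-q^-)=v+v'$, where

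$$
v=\int\pi_{[k]}\,d\sigma-\sigma(\mathbb R)\,q,\qquad v'=\int(\pi-\pi_{[k]})\,d\sigma.
$$

By (13), $\|v'\|_1=O(\varepsilon)$. The $j$th component of $\pi_{[k]}(x)$ is a combination of $(x/h)^l$, $j\le l\le k$, with bounded coefficients. It vanishes for $j>k$. Since $q_j\gtrsim h^{-j}$ for $j\le k$, (18) yields $\sum_jv_j^2/q_j\lesssim\varepsilon^2n$.

We have $q^++q^-\ge q$. Thus $\big(\sqrt{q_j^+}-\sqrt{q_j^-}\big)^2$ is at most $|q_j^+-q_j^-|$ and at most $(q_j^+-q_j^-)^2/q_j$. Use the first bound where $|v'_j|\ge|v_j|$ and the second elsewhere:

$$
\sum_j\Big(\sqrt{q_j^+}-\sqrt{q_j^-}\Big)^2\le\frac{2\|v'\|_1}n+\frac4{n^2}\sum_j\frac{v_j^2}{q_j}\lesssim\frac\varepsilon n.
$$

Squared Hellinger distance is subadditive on products. The laws of all counts are therefore within $O(\sqrt\varepsilon)$ in total variation. This proves (14).

The remaining ranges follow by monotonicity and three observations. At $\rho=n$ we may take $\mathcal G$ to be the whole simplex. At $N=n$ we have $A\le2n$. Finally, at $N=1$, (15) gives $A\asymp\rho^\alpha$, while the bounds $n\le S_\alpha\lesssim n+\rho^\alpha$ on $\mathcal G$ use no data. ∎

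### B. $0<\alpha<1$ case

Here the difficulty comes from many states of very small weight. Write $\ln^+x=\max\{0,\ln x\}$.

**Theorem 2.** *Fix $0<\alpha<1$. For all $N\ge1$ and $\rho\ge1$, with $d$ and $m$ as in Section III A,*

$$
\Delta_\alpha(n,N,\rho)=\frac\alpha2\min\Big\{\frac{\ln(1/d)}{1-\alpha},\ \ln^+\frac md\Big\}+O(1). \tag{19}
$$

*For $N=0$ the minimum is replaced by its first entry.*

#### 1. Upper bound

For $\delta>0$,

$$
\Pr\Big(\sum_ig_i^\alpha\le n\delta^\alpha\Big)\le e^n\big(\mathbb Ee^{-(Z^2/\delta)^\alpha}\big)^n\le(C\delta)^{n/2}.
$$

Under $\gamma^{\otimes n}$, the sum $\sum g_i$ is independent of $P$ and is at most $2n$ with probability at least $1/2$. Hence $\mu_B\{S_\alpha\le n\delta^\alpha\}\le(C\delta)^{n/2}$, with a new $C$. Also $S_\alpha\ge n^\alpha$ always. So $\mathcal G=\{S_\alpha\ge cF\}$ has measure at least $1-e^{-\rho}$.

Since $S_\alpha\le n$, any $P,P'\in\mathcal G$ satisfy $S_\alpha(P)/S_\alpha(P')\lesssim d^{-\alpha}$. This gives the first entry of (19) without data.

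Now let both be compatible with the same counts in the sense of (5). As $m^\alpha\le n^\alpha\le F$, we have $G(P)\lesssim S_\alpha(P')$. The entries $t_i\le m$ sum to at most $m^{1-\alpha}G$, so concavity gives

$$
S_\alpha\le G+n^{1-\alpha}(m^{1-\alpha}G)^\alpha.
$$

Therefore $S_\alpha(P)/S_\alpha(P')\lesssim1+(m/d)^{\alpha(1-\alpha)}$. This gives the second entry.

#### 2. Lower bound

The two entries agree at $m=m_*:=d^{-\alpha/(1-\alpha)}$. As $N$ grows, $m$ decreases to zero, by a bounded factor at each step. By monotonicity it suffices to treat $m\le m_*$. We may assume that $m/d$ exceeds a large constant. Then $n$ is large too, because $m_*/d\le n^{1/\alpha}$.

Use (9), where now $k=0$, with

$$
a_0=e^{14}d,\qquad b=d^\alpha M^{1-\alpha}\le1,\qquad W=\varepsilon nb=\varepsilon FM^{1-\alpha}.
$$

Then $2a_0\le b\le M/2$. By (10) and (11), $\sigma\{b\}\asymp\varepsilon n$ and $|\sigma|(\mathbb R)\lesssim\varepsilon n$.

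Under $\Pi_\pm$ the first weight has type $n$. Each other weight independently has type $x$ with probability $\sigma^\pm\{x\}/n$, and type $a_0$ with the remaining probability. By (13), the laws of counts are within $O(\varepsilon)$.

The types in $\mathcal X$ have expected sum $O(\varepsilon n)$. So all types sum to at most $3n$ with probability $1-O(\varepsilon)$, and then $n\le\sum g_i\le6n$. Given such types, (8) bounds the density relative to $\gamma^{\otimes n}$ by

$$
4^na_0^{-n/2}e^{3n}=(4e^{-4})^nd^{-n/2}\le e^{\rho-n}.
$$

Any exceptional set thus has conditional probability at most $e^{-n}$.

With probability at least $0.99$, we have $\sum g_i^\alpha\gtrsim\varepsilon nb^\alpha$ under $\Pi_+$. Under $\Pi_-$ type $b$ is absent, and with probability at least $0.99$,

$$
\sum_ig_i^\alpha\lesssim n^\alpha+na_0^\alpha+WM^{\alpha-1}\lesssim nd^\alpha.
$$

The entropies are separated by $\frac\alpha{1-\alpha}\ln(b/d)-O(1)=\alpha\ln(m/d)-O(1)$. Now (7) proves (19).

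For $N=0$ use the lower bound at $N=1$. There $m/m_*=y/\ln(e+y^{1-\alpha})\gtrsim1$, where $y=n/m_*\ge1$. ∎

### C. The number of measurements

Let $N_*$ be the last entry in the appropriate row of the table in Section I.

**Corollary.** *Fix $\alpha\ne1$. Let $N\ge1$, and assume $n^{1/\alpha}\le\rho\le n$ if $\alpha>1$, or $\rho\ge1$ if $\alpha<1$. Then*

$$
1+\Delta_\alpha(n,N,\rho)\asymp1+\min\Big\{\Delta_\alpha(n,0,\rho),\ \ln^+\frac{N_*}N\Big\}. \tag{20}
$$

For the proof, regard $m$ as a function of real $N>0$. For $N'\ge N$,

$$
N'/N\le m(N)/m(N')\lesssim(N'/N)^2.
$$

Substitution shows that $m(N_*)$ is of order $d$, $\beta$ and $n^{1/\alpha}$ in the three rows. For $\alpha<1$, (20) now follows from (19). For integer $\alpha$ it follows from $A'=n+m^\alpha$.

For non-integer $\alpha>1$, the bounds $V\ge nm^{1-\theta}$ and $U\ge n\beta^{-\theta}$ give $A'/n\ge(m/\beta)^c$ when $m\ge\beta$. In the other direction, $\beta^\alpha\le n$ gives $V\le2n\beta^{1-\theta}\max\{1,m/\beta\}^{k+1}$. The second entry of (14) then yields $A'/n\lesssim\max\{1,m/\beta\}^C$. ∎

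For $\alpha>1$, Theorem 1 with $N=0$ and Section II show that (2) cannot hold outside sets of measure $\exp(-n^r)$ with $r>1/\alpha$. By (20), going beyond this point has an abrupt cost. For non-integer $\alpha$ and $1/\alpha<r\le1$, error $o(\ln n)$ is possible exactly when

$$
N\ge n^{1-\frac{1-r}{\alpha-1}-o(1)}.
$$

The exponent jumps from $0$ to $1-1/\alpha$, and then rises linearly to $1$.

Below this threshold the error has further transitions. For example, take $\alpha=5/2$, $N=\lfloor n^{3/5}\rfloor$ and $\rho=n^r$. Formula (14) gives

$$
\lim_{n\to\infty}\frac{\Delta_{5/2}}{\ln n}=
\begin{cases}
0,&0\le r\le2/5,\\
(r-2/5)/12,&2/5\le r\le3/5,\\
1/60,&3/5\le r\le7/10,\\
(r-2/5)/18,&7/10\le r\le1.
\end{cases}
$$

On the plateau the error is set by sampling noise, and the exceptional set can be shrunk at no cost to leading order.

## V. Limits of observability: Shannon's entropy

Shannon's entropy satisfies (2) on the whole simplex [1]. By Section II, error $o(\ln n)$ needs no data when $\rho=o(n)$. The cost appears when $\rho$ is proportional to $n$.

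**Theorem 3.** *For fixed $r>0$ and $0\le s\le1$,*

$$
\lim_{n\to\infty}\frac{\Delta_1(n,\lfloor n^s\rfloor,rn)}{\ln n}=\frac{(1-e^{-2r})(1-s)}2. \tag{21}
$$

For the upper bound, fix $0<\delta<e^{-2r}$. Let $\mathcal G$ consist of the distributions whose states with $t_i\le\ln n$ carry probability at least $\delta$. Put $j=\lfloor n/\ln n\rfloor$. Outside $\mathcal G$, some $n-j$ states carry probability less than $\delta$. The probability carried by a fixed set of that size has the Beta law with parameters $(n-j)/2$ and $j/2$. A union bound gives $\mu_B(\mathcal G^c)\le\delta^{n/2}e^{o(n)}\le e^{-rn}$ for large $n$. Now write

$$
\ln n-\mathcal I_1=\sum_ip_i\ln\min\{t_i,h\}+\sum_ip_i\ln^+(t_i/h).
$$

On $\mathcal G$ the first sum lies between $-1$ and $(1-\delta)\ln h+\ln\ln n$. Estimate the second by $(20/N)\sum_iN_i\ln N_i$. The bias is bounded, because

$$
\mathbb E\,X\ln X=\lambda\,\mathbb E\ln(X+1)=\lambda\big(\ln^+\lambda+O(1)\big).
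$$

By (6), the variance is $O(\ln^2(2+N)/N)$, which is bounded too. Thus $2\Delta_1\le(1-\delta)\ln h+o(\ln n)$. Let $\delta$ increase to $e^{-2r}$.

For the lower bound we may assume $s<1$. Fix $e^{-2r}<\delta<1$, and use (9), (10) and (12) with

$$
k=1,\quad J=\lceil\ln n\rceil,\quad a_0=1,\quad a_1=\ln n,\quad b=\frac M{\ln n},\quad W=\tfrac23(1-\delta)nb.
$$

Since $R\to1$ uniformly on $[0,b]$,

$$
\sigma\{b\}\sim W/b^2,\qquad\sigma\{a_0\}\sim-\sigma\{a_1\}\sim W/(a_1b).
$$

Assign the types with probabilities $\sigma^\pm\{x\}/n$, and give the background the law of $\delta Z^2$. By (12), the distance between the laws of counts tends to zero.

The following holds with probability tending to one. Only $o(n)$ weights have a type, and the background has total weight $\delta n+o(n)$. Weight $(1-\delta)n+o(n)$ lies in type $b$ under $\Pi_+$, and in type $a_1$ under $\Pi_-$. All other types carry $o(n)$. So $\ln n-\mathcal I_1$ equals $(1-\delta)(1-s)\ln n+o(\ln n)$ under $\Pi_+$, and $o(\ln n)$ under $\Pi_-$.

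On the same event, by (8), the logarithm of the conditional density relative to $\gamma^{\otimes n}$ is at most

$$
\frac n2\ln\frac1\delta+\frac12\sum_ig_i-\frac1{2\delta}\sum_{\rm background}g_i+o(n)=\frac n2\ln\frac1\delta+o(n).
$$

Since $\frac12\ln(1/\delta)<r$, every exceptional set has probability $o(1)$. Apply (7), and let $\delta$ decrease to $e^{-2r}$. ∎

## VI. Conclusions

The argument of [3] establishes observability in the range where no observation is needed. For $\alpha>1$ that range ends at exceptional sets of measure $\exp(-n^{1/\alpha+o(1)})$. Theorems 1 and 2 give the price of every further reduction.

For non-integer $\alpha>1$, the worst-case cost of bounded error is reached only when $\rho$ is of order $n$. For $\rho=n^r$ with $r<1$, a power of $n$ is saved. At integer orders the full cost is due as soon as any measurement is needed. For $\alpha<1$ the cost grows exponentially in $\rho/n$ until it meets the worst case at $\rho=\frac{1-\alpha}{2\alpha}\,n\ln n$.

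The results assume a fixed order and independent measurements. Because of the additive constants in (14) and (19), they do not describe errors tending to zero. That regime is known in the worst case [7], and we leave its dependence on $\rho$ open.
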